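\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\numberwithin{thm}{section}
\newtheorem*{mainagain}{Theorem \ref{thm:main}}
\newcommand{\mbs}{\boldsymbol}

\begin{document}

\begin{center}
{\Large\bf Selling the Goods in Rounds: A Short Proof of the\\[.15cm]
One-Dollar Subsidy Theorem for Additive Valuations}\\[.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit envy-free division with subsidies when valuations are additive and every indivisible good is worth
between zero and one dollar to every agent. \citet{BDN20} proved that a subsidy of at most one dollar per agent
then suffices, with an allocation that is EF1, balanced and computable in polynomial time. We give a simpler
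proof of this theorem, including all of its guarantees. Hand each agent a dollar, sell the goods in rounds, one
good per agent per round, at market-clearing prices, and let the agents keep their change. Such a sale creates no
envy. Since unsold goods have price zero, a single inequality shows both that the allocation is EF1 and that
nobody runs out of money. The only lemma is the classical existence of market-clearing prices, whose short proof
we include.
\end{abstract}

\section{Introduction}\label{s:introduction}

Suppose that $m$ indivisible goods are to be shared by $n$ agents, and that the outcome should be
{\em envy-free} \cite{Fol67}: nobody should wish to trade shares with anybody else. Two agents and one desirable
good show that this may be impossible. One remedy is to pay the agents a subsidy, and the question is then how
large the payments have to be.

For additive valuations with item values in $[0,1]$, \citet{BDN20} showed that one dollar per agent is enough,
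however many goods there are. Their algorithm hands out the goods by repeated maximum-weight matchings. Their
analysis, like its later simplification by \citet{LMS26}, treats the payments only once the allocation is
complete. It must therefore bound the envy that accumulates along every path of agents.

In this paper we fix the payments while the goods are being handed out. Each agent starts with a dollar and buys
one good per round at a market-clearing price. Suppose an agent's cash is at least its value for each remaining
good, as it is at the start. In the next round it buys a good $a$ at price $q$, although any good $b$ that
stays unsold was on offer for free. Hence
\[
\text{cash}-q \ \ge\ \text{value}(a)-q \ \ge\ \text{value}(b),
\]
and its cash still covers each remaining good. This is why the dollar lasts. What is left of it at the end is the
agent's subsidy.

\subsection{Related Work}

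Obtaining envy-freeness from a market with equal endowments is an old idea; see \citet{Var74} for divisible
goods. \citet{Sve83} and \citet{Mas87} studied indivisible goods with money when each agent receives at most one
good. In that setting the existence of market-clearing prices is the duality theorem for the assignment problem;
see \citet{KB57} and \citet{SS71}. \citet{Ara95} showed how to compute envy-free payments there.

\citet{HS19} allowed the agents to receive arbitrary bundles. They worked with the {\em envy graph}, in which
the arc from one agent to another is weighted by the envy of the first for the second. Envy-free payments exist
exactly when this graph has no positive cycle, and the least payment to an agent is then the weight of a heaviest
path leaving it. For additive valuations with item values in $[0,1]$, they conjectured that a total of $n-1$
dollars suffices, and that envy-freeability is compatible with envy-freeness up to one good (EF1).
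\citet{BDN20} proved both conjectures. To bound the path weights they introduced a modified valuation profile,
and showed by a decomposition of cycles that their matchings remain optimal for it.

The closest work to ours, and the simplest earlier proof of the subsidy bound that we know, is that of
\citet[Proposition~3.1]{LMS26}. They first rule out positive cycles. Then, for each path and each round, they
construct a competing matching that shifts the goods along the path and gives the last agent its favorite
unallocated good. The resulting bounds telescope, and the characterization of \cite{HS19} supplies the payments.
Their proposition also allows goods that some agents dislike, and their main theorem extends the subsidy bound to
mixtures of goods and chores. The proposition does not address EF1, for which \cite{BDN20} has a separate
exchange argument.

Assignment prices have been converted into subsidies in recent work of \citet{DS26} and \citet{Wu26}, where the
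objects priced are the whole bundles of a partition. Finally, \citet{BDN20} have a second theorem, on general
monotone valuations, whose bound has since been improved (see, for example, \cite{KMS24,DS26}). We do not treat
that setting.

\subsection{Our Results}\label{ss:ourresults}

We give a new proof of the main theorem of \cite{BDN20}.

\begin{thm}\label{thm:main}
\cite{BDN20} Let the valuations be additive, with every item value in $[0,1]$. Then some balanced EF1 allocation
is made envy-free by payments $p_i\in[0,1]$ whose total is at most $n-1$. The allocation and the payments can be
found in polynomial time.
\end{thm}

The allocation we use is that of \cite{BDN20}. The comparison of each round with the next also comes from
there, and from the familiar proof that round-robin is EF1 \cite{CKM19}. Our contribution is to price each round
separately, {\em including the goods that it leaves unsold}, and to take the unspent money as the subsidy.

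The saving over \cite{LMS26} is as follows. Both proofs use the fact that an optimal assignment has no improving
cycle and is therefore supported by payments. For us this is Lemma~\ref{lem:prices}. Some such fact cannot be
avoided, since Theorem~\ref{thm:main} with $m=n$ asserts that an assignment with supporting payments exists.
Beyond this fact, the earlier route needs the competing matchings for paths, the telescoping estimate, and the
exchange argument for EF1. We replace all three by inequality~(\ref{eq:next}), which is a sum of instances of the
lemma. Applied to two different agents, it gives EF1. Applied to an agent and itself, it gives the one-dollar
bound, and in this form it is a dual counterpart of the path estimate of \cite{LMS26}. The envy graph of the
final allocation is never used, and no path weight has to be estimated.

Section~\ref{s:prelim} contains the definitions and the lemma, Section~\ref{s:alg} the algorithm, and
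Section~\ref{s:bound} its analysis. The only results used without proof are that maximum-weight perfect bipartite
matchings \cite{Kuh55}, and shortest paths in digraphs without negative cycles \cite{Bel58}, can be found in
polynomial time.

\section{The Subsidy Problem}\label{s:prelim}

Let $I=\{1,\dots,n\}$ be the set of agents and $J$ a set of $m\ge1$ items. Agent $i$ has a value
$v_i(j)\in[0,1]$ for item $j$, and the value $v_i(S)=\sum_{j\in S}v_i(j)$ for a bundle $S$. In statements about
running time, the values are rationals written in binary.

An {\em allocation} $\mathcal{A}=(A_1,\dots,A_n)$ partitions $J$ into bundles, some of which may be empty. It is
{\em balanced} if any two bundle sizes differ by at most one. It is {\em EF1} if, for all agents $i,k$ with
$A_k\neq\emptyset$, some $j\in A_k$ satisfies $v_i(A_i)\ge v_i(A_k\setminus\{j\})$. Non-negative payments
$\mbs{p}=(p_1,\dots,p_n)$ make $\mathcal{A}$ {\em envy-free} if
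\[
v_i(A_i)+p_i\ \ge\ v_i(A_k)+p_k \qquad \text{for all } i,k\in I.
\]
An allocation that admits such payments is {\em envy-freeable}.

\subsection{Market-Clearing Prices}

The following lemma is classical. It says that one item can be sold to each agent so that everyone gets a best
buy, nobody overpays, and the unsold items are free. We include the standard shortest-path proof; the same
argument yields the payments in \cite{Ara95,HS19}.

\begin{lem}\label{lem:prices}
\cite{KB57,SS71} Given a set $S$ of at least $n$ items, one can find in polynomial time distinct items
$\mu_1,\dots,\mu_n\in S$ and prices $q:S\to\mathbb{R}_{\ge0}$ such that
\begin{enumerate}[noitemsep]
\item[(a)] $v_i(\mu_i)-q(\mu_i)\ \ge\ v_i(j)-q(j)$ for all $i\in I$ and $j\in S$;
\item[(b)] $v_i(\mu_i)-q(\mu_i)\ \ge\ 0$ for all $i\in I$;
\item[(c)] $q(j)=0$ for all $j\in S\setminus\{\mu_1,\dots,\mu_n\}$.
\end{enumerate}
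\end{lem}
\begin{proof}
Add $|S|-n$ dummy agents who value every item at zero, and take a perfect matching $i\mapsto\mu_i$ of maximum
total value between all the agents and $S$. In the complete digraph on $S$, give the arc from $\mu_i$ to $j$ the
length $v_i(\mu_i)-v_i(j)$, which is what agent $i$ loses by switching to $j$. No cycle has negative length,
since switching along it would improve the matching. So we may define $q(j)$ as the distance from $j$ to some
fixed item, plus a common constant chosen to make the least price zero. The triangle inequality
\[
q(\mu_i)\ \le\ v_i(\mu_i)-v_i(j)+q(j)
\]
is (a), for real and dummy agents alike. Choosing $j$ of price zero gives $q(\mu_i)\le v_i(\mu_i)$. For the real
agents this is (b), and for the dummy agents it is (c).
\end{proof}

\section{A Selling Algorithm for Additive Agents}\label{s:alg}

Algorithm~\ref{alg:sell} applies the lemma to the remaining items until none are left. It records in $c_i$ the
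total amount that agent $i$ has spent. A {\em null item} is a placeholder of value zero to every agent.

\begin{algorithm}[ht]
\SetAlgoLined
$S\gets J$, and $A_i\gets\emptyset$, $c_i\gets0$ for each $i\in I$\;
\For{$t=1,\dots,T$, where $T=\lceil m/n\rceil$,}{
  If $|S|<n$, add null items to $S$ until $|S|=n$\;
  Apply Lemma~\ref{lem:prices} to $S$, obtaining items $\mu_1^t,\dots,\mu_n^t$ and prices $q^t$\;
  For each $i\in I$, move $\mu_i^t$ from $S$ to $A_i$ and add $q^t(\mu_i^t)$ to $c_i$\;
}
Discard the null items and return $\mathcal{A}$ with the payments $p_i=1-c_i$\;
\caption{Selling in Rounds}\label{alg:sell}
\end{algorithm}

There are at most $m$ rounds, and each uses only the original item values, so the running time is polynomial.
Every item is sold, and null items can appear only in round $T$. Thus each agent ends with $T-1$ or $T$ items,
and $\mathcal{A}$ is a balanced allocation.

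\section{No Agent Spends More Than One Dollar}\label{s:bound}

We compare each purchase of agent $i$ with two purchases of agent $k$: the one in the same round and the one in
the next round.

\begin{clm}\label{clm:two}
For all agents $i$ and $k$, not necessarily distinct,
\begin{align}
v_i(A_i)-c_i\ &\ge\ v_i(A_k)-c_k, \label{eq:same}\\
v_i(A_i)-c_i\ &\ge\ v_i(A_k)-v_i(\mu_k^1). \label{eq:next}
\end{align}
\end{clm}
\begin{proof}
Let $\mu_k^{T+1}$ denote a null item. For every round $t$, Lemma~\ref{lem:prices} gives
\begin{align*}
v_i(\mu_i^t)-q^t(\mu_i^t)\ &\ge\ v_i(\mu_k^t)-q^t(\mu_k^t),\\
v_i(\mu_i^t)-q^t(\mu_i^t)\ &\ge\ v_i(\mu_k^{t+1}).
\end{align*}
The first line is (a). The second is (b) if $\mu_k^{t+1}$ is null; otherwise that item was left unsold in round
$t$, and (a) and (c) apply. Now sum each line over $t=1,\dots,T$.
\end{proof}

The theorem can be read off from these two inequalities.

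\begin{mainagain}
Let the valuations be additive, with every item value in $[0,1]$. Then some balanced EF1 allocation is made
envy-free by payments $p_i\in[0,1]$ whose total is at most $n-1$. The allocation and the payments can be found in
polynomial time.
\end{mainagain}
\begin{proof}
Algorithm~\ref{alg:sell} returns a balanced allocation in polynomial time. Taking $k=i$ in (\ref{eq:next}) gives
\[
0\ \le\ c_i\ \le\ v_i(\mu_i^1)\ \le\ 1,
\]
so the payments $p_i=1-c_i$ lie in $[0,1]$. They make the allocation envy-free by (\ref{eq:same}). If
$A_k\ne\emptyset$ then $\mu_k^1\in A_k$, and (\ref{eq:next}) with $c_i\ge0$ gives
$v_i(A_i)\ge v_i(A_k\setminus\{\mu_k^1\})$. So the allocation is EF1. Finally, subtract the smallest payment from
every payment. This preserves envy-freeness, keeps the payments in $[0,1]$ and makes one of them zero, so their
total is at most $n-1$.
\end{proof}

\begin{thebibliography}{99}

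\bibitem[Aragones(1995)]{Ara95}
E.~Aragones.
\newblock A derivation of the money Rawlsian solution.
\newblock {\em Social Choice and Welfare}, 12:267--276, 1995.

\bibitem[Bellman(1958)]{Bel58}
R.~Bellman.
\newblock On a routing problem.
\newblock {\em Quarterly of Applied Mathematics}, 16:87--90, 1958.

\bibitem[Brustle et~al.(2020)]{BDN20}
J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki, and A.~Vetta.
\newblock One dollar each eliminates envy.
\newblock In {\em Proceedings of the 21st ACM Conference on Economics and Computation (EC)}, pages 23--39, 2020.
arXiv:1912.02797.

\bibitem[Caragiannis et~al.(2019)]{CKM19}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
\newblock The unreasonable fairness of maximum Nash welfare.
\newblock {\em ACM Transactions on Economics and Computation}, 7(3), 2019.

\bibitem[Dupr\'e~la~Tour and Suzuki(2026)]{DS26}
M.~Dupr\'e~la~Tour and M.~Suzuki.
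\newblock Subquadratic subsidies for nonnegative or nonpositive valuations.
\newblock arXiv:2609.08272, 2026.

\bibitem[Foley(1967)]{Fol67}
D.~Foley.
\newblock Resource allocation and the public sector.
\newblock {\em Yale Economic Essays}, 7:45--98, 1967.

\bibitem[Halpern and Shah(2019)]{HS19}
D.~Halpern and N.~Shah.
\newblock Fair division with subsidy.
\newblock In {\em Proceedings of the 12th International Symposium on Algorithmic Game Theory (SAGT)}, pages
374--389, 2019.

\bibitem[Kawase et~al.(2024)]{KMS24}
Y.~Kawase, K.~Makino, H.~Sumita, A.~Tamura, and M.~Yokoo.
\newblock Towards optimal subsidy bounds for envy-freeable allocations.
\newblock In {\em Proceedings of the 38th AAAI Conference on Artificial Intelligence}, 2024.

\bibitem[Koopmans and Beckmann(1957)]{KB57}
T.~C. Koopmans and M.~Beckmann.
\newblock Assignment problems and the location of economic activities.
\newblock {\em Econometrica}, 25:53--76, 1957.

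\bibitem[Kuhn(1955)]{Kuh55}
H.~W. Kuhn.
\newblock The Hungarian method for the assignment problem.
\newblock {\em Naval Research Logistics Quarterly}, 2:83--97, 1955.

\bibitem[Lu et~al.(2026)]{LMS26}
X.~Lu, S.~Mackenzie, and M.~Suzuki.
\newblock Optimal subsidy bounds for goods and chores: One dollar each suffices.
\newblock arXiv:2607.10089, 2026.

\bibitem[Maskin(1987)]{Mas87}
E.~Maskin.
\newblock On the fair allocation of indivisible goods.
\newblock In G.~Feiwel, editor, {\em Arrow and the Foundations of the Theory of Economic Policy}, pages 341--349.
Macmillan, 1987.

\bibitem[Shapley and Shubik(1971)]{SS71}
L.~S. Shapley and M.~Shubik.
\newblock The assignment game I: The core.
\newblock {\em International Journal of Game Theory}, 1:111--130, 1971.

\bibitem[Svensson(1983)]{Sve83}
L.-G. Svensson.
\newblock Large indivisibles: An analysis with respect to price equilibrium and fairness.
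\newblock {\em Econometrica}, 51:939--954, 1983.

\bibitem[Varian(1974)]{Var74}
H.~R. Varian.
\newblock Equity, envy, and efficiency.
\newblock {\em Journal of Economic Theory}, 9:63--91, 1974.

\bibitem[Wu(2026)]{Wu26}
Z.~Wu.
\newblock Asymptotic subsidies for envy-free allocation.
\newblock arXiv:2610.10272, 2026.

\end{thebibliography}

\end{document}
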